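# The Limits of a Technique for Prize-Collecting Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Archer, Bateni, Hajiaghayi and Karloff beat the factor 2 for the prize-collecting Steiner tree (PCST) and traveling salesman (PCTSP) problems by letting moat growing choose terminals for a black-box $\rho$-approximation of the ordinary problem. We ask how far this technique can go with any number of runs, any scalings of the penalties, and recursion, when the black box and the shortcutting of doubled trees are adversarial.

For PCST, its best ratio is $2-(1-1/e)(2-\rho)+O((2-\rho)^2)$. At $\rho=\ln 4$ this ratio lies between 1.620 and 1.683, whereas the technique was known to give 1.7994. Even an exact black box cannot bring it below 1.396. For PCTSP, the gain over 2 is only $O((2-\rho)^2)$, and we find the exact ratio for algorithms that select only the nodes that stay alive. Finally, both problems are APX-hard on metrics where the ordinary problem is easy for every terminal set. So, unless P = NP, no efficient rule for choosing terminals in the input metric is lossless.

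## 1 Introduction

In a prize-collecting problem we may leave some demands unserved and pay for doing so. We are given a connected graph $G=(V,E)$ with edge costs $c$, a root $r$, and penalties $\pi(v)\in[0,\infty]$, with $\pi(r)=\infty$. PCST asks for a tree $T$ containing $r$ that minimizes the *value*

$$c(T)+\pi(V-V(T)).$$

In PCTSP the graph is a complete metric and $T$ is a cycle.

Goemans and Williamson [10] gave a moat-growing 2-approximation algorithm (GW) for both problems. Archer et al. [4, 5] broke that barrier. They run GW with scaled penalties, give the nodes that stay alive to a $\rho$-approximation for the ordinary problem, and compare the result with a GW solution. The ratio in [5] is $2-\big(\frac{2-\rho}{2+\rho}\big)^2$. Ahmadi et al. [1] used the same ingredients recursively and obtained 1.7994 for PCST from $\rho=\ln4+\epsilon$. Other methods have since taken PCTSP below 1.6 [7] and then below $3/2$ [2], and have given a Lagrangian-preserving factor of 1.83 for PCST [8].

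The attraction of the technique is that it passes on any progress on the ordinary problem, such as the recent 1.288-approximation for Steiner tree [12]. How much of that progress can it pass on? The only lower bound we know is an example in [1, Section 4.1], which shows that one algorithm fails if it scales the penalties down too far. (Paschmanns and Traub [14] prove limits on moat growing for a different task, that of constructing dual solutions to the bidirected cut relaxation.)

We define a class of *selection algorithms* that includes those of [4] and [1], and we construct instances that defeat the whole class. We also show that a simple member of the class, which tries many scalings, comes close to this limit. For PCST the bounds are as follows.

| Black-box ratio $\rho$ | No selection algorithm beats | A selection algorithm achieves |
|---|---|---|
| $1$ | 1.396 | 1.510 |
| $1.288$ | 1.561 | 1.640 |
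| $\ln 4$ | 1.620 | 1.683 |

We do not close these gaps. However, the two bounds agree to first order in $2-\rho$. They agree exactly for two-factor guarantees in which the factor on the optimum's penalty is at least $2/\rho$ times the factor on its edge cost. Note that even with optimal Steiner trees, the technique does not reach $\ln 4\approx1.386$.

Tours behave differently, although [4] treats the two problems alike. For trees the gain over 2 is linear in $2-\rho$, while for tours it is at most quadratic. With $\rho=3/2$, no selection algorithm beats 1.9. For the subclass that selects only live nodes, the best ratio is exactly

$$1+\frac{1}{2\rho e^{1/\rho-1/2}-\rho-1},$$

which is about 1.771 even for $\rho=1$.

Our examples are built from paths on which the penalties follow the marks of a ruler. At every scaling, GW keeps the coarse marks and loses the fine ones, whether or not the path is useful. The upper bounds come from a consequence of the key lemma of [4]: the live nodes all belong to an optimal solution of a rescaled instance. This gives a differential inequality for the optimum as a function of the scaling. Integrating it plays the role of the random threshold in Goemans's analysis [9].

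These lower bounds concern the technique. They assume only that the black box meets its guarantee, and they do not cover algorithms that post-process its answers. Our last result is numerically weaker but covers every polynomial-time algorithm that calls the black box on subsets of its input. Blauth, Klein and Nägele [7] ask for a lossless reduction from PCTSP to TSP. We show that, unless P = NP, no such reduction has this form, and the same holds for PCST. Bateni, Hajiaghayi and Marx [6] proved a separation of this kind for Steiner forest.

Section 2 states the main lemmas for PCST and combines them. Section 2.1 describes GW and introduces rulers, and Sections 2.2 and 2.3 prove the lemmas. Section 3 treats PCTSP, and Section 4 treats arbitrary choices of terminals.

## 2 Prize-collecting Steiner Tree Problem

Fix $\rho\in[1,2)$. A run of GW takes a budget for each node and returns a tree $T$ and a set $L$ of *live* nodes. Section 2.1 gives the details.

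**Definition 1.** A *selection algorithm* keeps a family of node sets. Initially its only member is the set of nodes with positive penalty. The algorithm performs the following steps adaptively, any number of times, and outputs its best recorded solution.

- Choose a member $X$ and a number $\lambda>0$. Run GW with budgets $\lambda\pi$ on $X$ and 0 elsewhere. Record $T$ (doubled and shortcut, for PCTSP), and add $L$ and $X\cap V(T)$ to the family.
- Choose a member $X$, and record the black box's $\rho$-approximate Steiner tree (or tour) on $X$.

It is a *live-set algorithm* if it never uses the sets $X\cap V(T)$.

> **SWEEP**
>
> **Input:** A rooted instance and an accuracy $\eta>0$.
>
> 1. For $s=2$, for $s=\rho/2$, and for each $s=(1+\eta)^{-i}\in[\eta,1]$, run GW with budgets $\pi/(2s)$ and record two solutions.
>    - **First solution:** the GW solution.
>    - **Second solution:** the black box's answer on the live nodes.
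> 2. Output the best recorded solution.

*Figure 1: A live-set algorithm.*

Let $OPT_t$ be the minimum of $t\,c(T)+\pi(V-V(T))$ over all trees containing $r$, so that $OPT_1=OPT$. Define

$$\varphi(s)=\frac s2+\frac{2-\rho}{4}\left(1-e^{-2s/\rho}\right).$$

This function solves

$$\rho\varphi'+2\varphi=1+s,\qquad \varphi(0)=0. \tag{1}$$

We state our two main lemmas now and prove them later.

**Lemma 2.** *For all $t\in(0,1]$ and $\epsilon>0$, there are an instance and $\rho$-approximate black-box answers for which every solution recorded by any selection algorithm has value at least $(1-\epsilon)OPT_t/\varphi(t)$.*

**Lemma 3.** *Let $s\in(0,1]$. There are a tree attaining $OPT_s$, with cost $c_s$ and penalty $P_s$, and numbers $0\le\mu\le\ell\le c_s$, such that the first and second solutions for budgets $\pi/(2s)$ have values at most*

$$2c_s-\mu+P_s/s\qquad\text{and}\qquad \rho\ell+2s(c_s-\ell)+s\mu+P_s .$$

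**Theorem 4.** *The infimum of the approximation ratios of selection algorithms for PCST lies between $1/\varphi(1)$ and $1/H(\rho)$, where*

$$H(\rho)=\frac12+\frac1{6\rho}+\frac\rho8-\frac{\rho^2}{12}-\frac{\rho(2-\rho)}{8e}.$$

*For each $t\in(0,\rho/2]$, the infimum of their ratios against $OPT_t$ is exactly $1/\varphi(t)$. SWEEP approaches both upper bounds as $\eta\to0$.*

*Proof.* The lower bounds are Lemma 2. For the upper bounds, let $ALG$ be the value returned by SWEEP, and suppose for now that it tries every $s\in(0,1]$. The function $\psi(s)=OPT_s=sc_s+P_s$ is concave and piecewise linear. It satisfies $\psi(0)=0$, and $\psi'(s)=c_s$ away from its breakpoints.

**Case I: $s\le\rho/2$.** The second bound of Lemma 3 is at most $\rho c_s+s\mu+P_s$. Adding $s$ times the first bound gives

$$(1+s)ALG\le\rho\psi'+2\psi. \tag{2}$$

By (1) and (2), $e^{2s/\rho}(\psi-ALG\cdot\varphi)$ is nondecreasing. Hence $\psi(t)\ge ALG\cdot\varphi(t)$ for all $t\le\rho/2$.

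**Case II: $s\ge\rho/2$.** Since $\ell\ge\mu$, the second bound is at most $2sc_s+(\rho-s)\mu+P_s$. Adding $\rho-s$ times the first bound gives

$$(1+\rho-s)ALG\le\rho\,(\psi'+\psi/s)=\frac\rho s\,(s\psi)'. \tag{3}$$

Integrating, and using Case I at $\rho/2$, we obtain

$$OPT\ge ALG\left[\frac\rho2\,\varphi\Big(\frac\rho2\Big)+\frac1\rho\int_{\rho/2}^1s(1+\rho-s)\,ds\right]=ALG\cdot H(\rho).$$

It remains to handle the finite grid. For $s\in[\eta,1]$, let $s'\le(1+\eta)s$ be the first grid point at or above $s$. Concavity gives $c_{s'}\le\psi'(s)$ and $\psi(s')/s'\le\psi(s)/s$. Thus the inequality at $s'$ implies the one at $s$, with $ALG$ replaced by $(1-O(\eta))ALG$. Omitting the interval $[0,\eta]$ loses another $O(\eta)ALG$. ∎

Both $\varphi(1)$ and $H(\rho)$ equal $\frac12+\frac14(1-1/e)(2-\rho)+O((2-\rho)^2)$. This gives the expansion in the abstract.

### 2.1 The GW algorithm and its behavior on rulers

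Let the budgets be $b(v)$, with $b(r)=\infty$. GW starts with singleton clusters. A cluster $C$ is *active* while $\sum_{C'\subseteq C}y_{C'}<b(C)$, and an active cluster increases its *growth* $y_C$ at unit rate. The *load* of an edge is the total growth of the clusters that contain exactly one of its ends. When an edge between two clusters becomes *tight*, meaning that its load equals its cost, it is bought and the clusters merge. Among simultaneous events we take deactivations first, and then edges in order of increasing cost.

A node is *dead* once it has belonged to an inactive cluster. Let $D$ be the final set of dead nodes, and let $L=V-D$. When one cluster remains, GW repeatedly deletes any once-inactive cluster that only one tree edge leaves. The result is $T$.

Here the root's cluster keeps growing, as in [11, 4, 1]. Our lower-bound proofs also apply if that cluster is frozen, as in [10], without its nodes being counted as dead.

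Call a cluster that does not contain $r$ a *moat*, and let $Y$ be the total growth of all moats. In the following theorem, (a) and (b) are immediate from the rules, and (c) and (d) follow from Lemmas 2–4 and 6 of [1].

**Theorem 5** ([10, 1]).

*(a) No edge has load greater than its cost.*

*(b) The moats inside any set $U$ have total growth at most $b(U)$, with equality for $U=D$.*

*(c) $L\subseteq V(T)$, and $c(T)+2b(V-V(T))\le2Y$.*

*(d) Join $r$ to every node of a set $O\ni r$ by zero-cost edges, and run GW again. The new tree $T'$ contains $L$, and $c(T')\le2b(V(T')-O)$.*

We now introduce the gadget used in our examples. Let $k$ be a large integer and let $M=4^k$. Asymptotic notation refers to $k\to\infty$. An *anchor* is a node of infinite penalty.

**Definition 6 (Ruler).** Let $f:[0,1]\to[0,\infty)$ be continuous and nonincreasing. For $0\le j\le k$, let $N_j$ be $Mf(j/k)$ rounded up to a multiple of $2^k$, and let $N_{k+1}=0$. The *ruler with profile $f$* is a path $0,1,\dots,N_0$ of unit-cost edges in which node 0 is an anchor. The *level* of a node $x>0$ is the largest $j$ such that $2^j$ divides $x$ and $x\le N_j$. A node of level $j$ has penalty $2^{j+1}/k$.

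We use two kinds. An *open* ruler has $f(1)=0$. A *closed* ruler has constant $f$, and its far end is also made an anchor.

A *ruler graph* consists of rulers that meet only at anchors, further nodes of penalty 0 or $\infty$, and further *long* edges of cost greater than $2^k$. Long edges meet rulers only at their ends, and the root lies on no ruler.

For $0\le j\le k+1$, let $X_j$ consist of the anchors and the nodes of level at least $j$, and put $s_j=\min(j/k,1)$. A ruler has $(2N_i-N_{i+1})/2^{i+1}$ nodes of level $i$. Hence its nodes outside $X_j$ have total penalty

$$M\int_0^{s_j}f+o(M). \tag{4}$$

In an open ruler, the positions up to $N_j$ account for $jN_j/k=Ms_jf(s_j)+o(M)$ of this amount.

**Lemma 7.** *In a ruler graph, run GW with budgets $\lambda\pi$ on some $X_i$ and 0 elsewhere. Then $L=X_h$ for some $h$. After time $2^{k-1}$, every active cluster contains an anchor.*

*Proof.* The budget of a non-anchor ruler node is a nondecreasing function of its level. Let $\tau$ be the first time that two nodes, neither yet dead, come to share a cluster. Before then, each active cluster has exactly one such node, its *owner*, and spends only that node's budget. So a node $v$ with $b(v)\le\tau$ dies at time $b(v)$, and the survivors at time $\tau$ form a set $X_h$.

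Suppose that a node of level $j$ survives until time $\tau'\le\tau$. Then so does the node $2^j$ steps nearer the anchor. Both have been loading the path between them, so $2\tau'\le2^k$. If $X_h$ consists of anchors, this finishes the proof.

Otherwise $2\tau\le2^k$. No edge has load above $2\tau$, so no long edge is tight. Consider the path between two consecutive nodes of $X_h$ on a ruler. A cluster owned by one of its ends crosses it once, a cluster owned by an interior node crosses it twice, and other active clusters miss it. Its load at time $\tau$ is therefore

$$2\tau+2\sum_{w\text{ interior}}b(w).$$

All these paths have length $2^h$ and the same sequence of interior levels, so they have the same load. By the definition of $\tau$, one of them is tight. Hence all are, and every node of $X_h$ joins an anchor at time $\tau$ and never dies. ∎

Two observations will help us choose the black box's answers.

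**Shortcuts.** Suppose we join the ends of a path of two or more positive-cost edges by a new edge of the same total cost. This does not change any run of GW. Indeed, the load of the new edge is at most the load of the path. When the new edge is tight, so are all the cheaper path edges, and they are processed first. In particular, we may pass to the metric completion.

**Padding.** Let $opt$ be the optimal cost for a black-box query. Suppose a sequence of feasible answers starts at cost $(1+o(1))opt$, changes in steps of $o(opt)$, and ends at cost at least $(\rho-o(1))opt$. If $\rho>1$, some member of the sequence is $\rho$-approximate and costs $(\rho-o(1))opt$. If $\rho=1$, an optimal answer has this property.

### 2.2 The hard instances

Each ruler needed by a good solution will have a useless twin. GW buys both, and every terminal set reaches equally far along both.

*Proof of Lemma 2.* Let

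$$g(s)=\varphi'(s)=\frac12+\frac{2-\rho}{2\rho}e^{-2s/\rho}.$$

This function decreases from $g(0)=1/\rho$ and exceeds $1/2$. Put

$$f(s)=\max\{0,g(s)-g(t)\},\qquad p=2g(t)-1,\qquad \sigma=1-1/\rho .$$

Then, for $s\le t$,

$$2\sigma+p+2f(0)=1,\qquad \sigma+p+f(0)+f(s)=g(s),\qquad ps+2\int_0^sf=2\varphi(s)-s. \tag{5}$$

Let $n=k$ and $K=\lceil\sigma M\rceil+2^k$, and let $N_j$ refer to the profile $f$. Take anchors $v_0,\dots,v_n$ and a node $z$ of penalty 0. For each $i=1,\dots,n$, add:

1. a *link* from $v_{i-1}$ to $v_i$, made of two open rulers with profile $f$, anchored at $v_{i-1}$ and $v_i$, whose far ends are joined by a *middle edge* of cost $2K$;
2. a *spoke* of cost $K+1$ from $z$ to the far end $x_i$ of the link's ruler anchored at $v_i$; and
3. a closed ruler with profile $p$, hanging from $v_i$.

Finally, join $r$ to $v_0$ by an edge of cost $2(N_0+K)+1$. Totals are given in units of $nM$, up to $o(1)$.

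**A good solution.** Take the root edge, the first link, all spokes, all closed rulers, and the rulers from $x_i$ to $v_i$. By (5), this tree has cost $g(t)$. By (4), its penalty is $\int_0^1f=\varphi(t)-tg(t)$. Hence $OPT_t\le\varphi(t)$.

**The GW trees.** Consider a run on any $X_i$. Until a long edge is bought, all open rulers evolve identically, so their far ends have all been active for the same amount of time $R$. Each middle edge then has load $2R$, and each spoke has load $R$. The middle edges thus become tight together, when $R=K$, before any spoke does. The anchors keep growing, so this happens by time $N_0+K$, before the root edge is tight.

Since $K>2^{k-1}$, Lemma 7 shows that each far end is by then in its anchor's cluster. So all links are bought in full. The node $z$ can join only as a dead leaf, and it is pruned. All other leaves are anchors, so nothing else is pruned.

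Every run therefore returns the tree $G-z$, which has cost 1 by (5). Moreover, $X_i\cap V(T)=X_i$. By Lemma 7 and induction, the algorithm's family contains only sets $X_j$.

**The black box.** Fix $j$ and write $s=s_j$. We claim that every tree spanning $X_j$ has cost at least

$$\sigma+p+f(0)+f(s)=g(\min(s,t)). \tag{6}$$

For $0<i<n$, assign to $v_i$ its three rulers, the spoke $zx_i$, and half of each adjacent middle edge. These shares are disjoint. The tree contains the closed ruler at $v_i$. Its path from $v_i$ to $r$ uses one open ruler in full and then a long edge, which contributes at least $N_0+K$. On the other open ruler, the tree can omit edges from at most one gap between consecutive terminals, so it uses length at least $N_j-2^k$. Summing over $i$ proves the claim.

For $1\le m\le n$, let $T_m$ consist of the root edge, all closed rulers, and the first $m$ links. If $m<n$, it also has the spoke $zx_1$ and, from each later link $i$, the spoke, the ruler from $x_i$ to $v_i$, and the first $N_j$ edges of the other ruler.

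The tree $T_1$ attains (6), and consecutive trees differ in cost by $O(M)$. The tree $T_n$ has cost 1, which is at least $\rho$ times (6). Padding therefore gives a $\rho$-approximate tree whose cost is $\rho$ times (6) and whose leaves are terminals.

In this tree, replace each maximal path through nonterminals of degree 2 by a shortcut, and add these shortcuts to the instance. Do this for every $j$. It changes neither the GW runs nor the optimal Steiner costs. The only nonterminals left in the answer are among $z$ and the $x_i$, and their total penalty is negligible.

For $s\le t$, equations (4), (5) and (1) show that the answer has value

$$\rho g(s)+2\varphi(s)-s=1.$$

For $s>t$, its cost is the same as at $t$ and its penalty is larger. Thus every recorded solution has value at least $(1-o(1))nM$, while $OPT_t\le(\varphi(t)+o(1))nM$. ∎

### 2.3 Analysis of SWEEP

We work in enough generality to cover tours as well. Fix a set $B\ni r$. An *extension* of $B$ is an edge set $F$ each of whose components meets $B$. Define

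$$\psi_B(s)=\min_F\ \big[s\,c(F)+\pi(V-B-V(F))\big].$$

Choose a minimizer $F_s$ for which $O_s=B\cup V(F_s)$ is as large as possible. We may take $F_s$ to be a forest with one node of $B$ in each tree. Write $c_s=c(F_s)$ and $P_s=\pi(V-O_s)$. Throughout this section, GW is run with budgets $\pi/(2s)$.

The next lemma is the augmentation argument of [4, Lemma 5], in the form given in [1], applied to a rescaled optimum.

**Lemma 8.** $L\subseteq O_s$.

*Proof.* Apply Theorem 5(d) with $O=O_s$. The tree $T'$ contains $L$ and satisfies $s\,c(T')\le\pi(V(T')-O_s)$. Adding its original edges to $F_s$ therefore gives another minimizer. By maximality, $V(T')\subseteq O_s$. ∎

Let $F'$ be the smallest subforest of $F_s$ that connects $L$ to $B$, and let $\ell=c(F')$. Call a moat *dead* if it lies inside $D$. Let $d$ be the total growth of the dead moats that meet $B$. Let $\mu$ be twice the total growth of the dead moats that miss $B$ but meet $F'$. As in [1], we profit from moats that cross the comparison forest twice.

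**Lemma 9.** *We have $\mu\le\ell$ and $\pi(D)\le 2sd+s\mu+2s(c_s-\ell)+P_s$.*

*Proof.* By Theorem 5(b), $\pi(D)$ is $2s$ times the growth of the dead moats. Those that miss $B$ are of three kinds.

- A dead moat that meets $F'$ contains no leaf of $F'$, since the leaves lie in $L\cup B$. It therefore crosses $F'$ at least twice, and so $\mu\le\ell$.
- One that meets $O_s$ but not $F'$ crosses an edge of $F_s-F'$. These moats have total growth at most $c_s-\ell$.
- Those that miss $O_s$ have total growth at most $P_s/(2s)$.

Summing proves the lemma. ∎

*Proof of Lemma 3.* Take $B=\{r\}$, so that $\psi_B(s)=OPT_s$ and $d=0$. Since $F'$ spans $L$, the second solution has value at most $\rho\ell+\pi(D)$, and Lemma 9 gives the stated bound.

Every moat that meets $O_s$ crosses $F_s$, and those counted in $\mu$ cross it at least twice. Thus $Y\le c_s-\mu/2+P_s/(2s)$. Since $s\le1$, we have $\pi\le2b$. By Theorem 5(c), the first solution has value at most $2Y$. ∎

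## 3 Prize-collecting TSP

The GW tour is obtained by doubling $T$ and shortcutting an Euler tour to first visits. The algorithm does not specify the Euler tour, and our lower bounds let the adversary choose it. Put

$$\theta=e^{(2-\rho)/(2\rho)},\qquad \kappa=\rho(2\theta-1).$$

**Lemma 10.** *SWEEP has ratio at most $\kappa/(\kappa-1)+O(\eta)$ for PCTSP.*

*Proof.* Let an optimal tour have node set $B$, cost $c^*$ and penalty $P^*$. Every moat that meets $B$ crosses this tour at least twice. At $s=2$, we get $Y\le c^*/2+P^*/4$, so Theorem 5(c) gives

$$ALG\le4Y\le2c^*+P^*. \tag{7}$$

Now let $s\le1$ and $\psi=\psi_B$. The optimal tour together with two copies of $F'$ visits $L$, and $2d\le c^*$. By Lemma 9,

$$ALG\le\rho(c^*+2\ell)+sc^*+s\ell+2s(c_s-\ell)+P_s\le(\rho+s)c^*+2\rho\psi'+\psi .$$

The grid is handled as in Theorem 4, so assume that this holds for all $s\in(0,1]$ other than breakpoints. It says that $e^{s/(2\rho)}\big(\psi+(s-\rho)c^*-ALG\big)$ is nondecreasing. Comparing $s=0$ with $s=2-\rho$, and using $\psi(0)=0$ and $\psi\le P^*$, we get

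$$(\theta-1)ALG\le\theta P^*+(2\theta-\kappa)c^*.$$

Adding $\kappa-\theta\ge0$ times (7) yields $(\kappa-1)ALG\le\kappa(c^*+P^*)$. ∎

The next two examples are metric completions of ruler graphs. Their open rulers have profile

$$f(s)=\max\{0,(1+W)e^{-s/(2\rho)}-1\},$$

where $W=f(0)$ is chosen so that $f(1)=0$. Differentiation shows that

$$2\rho f(s)+s+\int_0^sf\ \ge\ 2\rho W, \tag{8}$$

with equality while $f(s)>0$. Also $\int_0^1f=2\rho(W-\ln(1+W))$. As before, $n=k$ and totals are in units of $nM$, up to $o(1)$.

**Lemma 11.** *No live-set algorithm for PCTSP has ratio below $\kappa/(\kappa-1)$.*

*Proof.* Let $W=\theta-1$, so that $f$ vanishes from $s=2-\rho$ on and $\int_0^1f=\kappa-2$. Join anchors $v_0,\dots,v_{n-1}$ in a cycle by closed rulers with profile 1. To each $v_i$ attach an open ruler with profile $f$, and a pendant anchor $w_i$ at distance $2^k+1$. The root is $w_0$. Going around the cycle and visiting the $w_i$ shows that $OPT\le1+\int_0^1f=\kappa-1$. By Lemma 7, the algorithm obtains only sets $X_j$. Write $s=s_j$.

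Consider a run with live set $X_j$. Its tree contains all but one of the closed rulers. On each open ruler it keeps exactly the positions up to $N_j$, because the dead clusters beyond are pruned from the far end.

At each $v_i$, let the Euler tour take the open ruler first, then continue along the cycle, and visit $w_i$ only on its way back. After shortcutting, the tour has cost at least $2+2f(s)$. By the remark after (4), its value is at least

$$2+(2-s)f(s)+\int_0^sf.$$

This expression has derivative $(2-s)f'(s)\le0$, so it is at least its value $\kappa$ at $s=1$.

An optimal tour on $X_j$ has cost $1+2f(s)$. Indeed, a closed walk through $X_j$ must use all but one closed ruler, and must traverse the first $N_j$ edges of each open ruler twice. Going around the cycle with detours attains this cost.

Now move the visit to $w_1$ along this tour, one anchor at a time, to the opposite side of the cycle. This adds 1 to the cost in small steps. That suffices for padding, because $\theta\le2\rho/(3\rho-2)$ implies

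$$(\rho-1)(1+2W)\le\frac{(\rho-1)(\rho+2)}{3\rho-2}\le1.$$

By (4) and (8), the padded answer has value

$$\rho(1+2f(s))+s+\int_0^sf\ \ge\ \rho+2\rho W=\kappa .\qquad∎$$

The algorithm of [4] also uses the set spanned by a GW tree, so Lemma 11 does not cover it. The following example does.

**Lemma 12.** *For $\rho\in[4/3,2)$, no selection algorithm for PCTSP has ratio below $2-(2-\rho)^2/(3\rho-2)$.*

*Proof.* Let $W=(2-\rho)/(3\rho-2)\le1/3$. Then $2\rho W<1$, so $f(1)=0$. We build a wheel from $n$ blocks and a central anchor $z$.

- Block $i$ is a path $u_i\cdots v_i\cdots w_i$ with two halves of length $M/2+o(M)$. Each half is a chain of closed rulers whose common profile is less than $W$.
- A *rim edge* of cost $N_0+2^{k+2}$ joins $w_i$ to $u_{i+1}$, cyclically.
- A *spoke* joins $v_i$ to $z$. It consists of an open ruler with profile $f$, followed by an edge of cost $2^{k+1}$.

The root is joined to $z$ at cost $2M$. Going around the rim, with one trip to the root, shows that

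$$OPT\le1+W+\int_0^1f\le1+W+\rho W^2 .$$

Each spoke and each closed ruler has anchors at both ends and is shorter than a rim edge. So in every run, all of them are bought before any rim edge is tight. The GW tree is the wheel without its rim edges, together with the root edge. It spans every node, so by Lemma 7 only sets $X_j$ arise. Its shortcut tour descends each spoke, visits both ends of the block, and returns to the center. This costs $2(1+W)$.

Next consider a closed walk through $X_j$, and write $s=s_j$. Along a spoke, or along a *segment* of the rim from $v_i$ to $v_{i+1}$, all edge multiplicities have the same parity. If that parity is even, the walk can skip at most one gap between consecutive terminals. Up to $o(M)$, we get these lower bounds on the cost:

| | odd | even |
|---|---|---|
| segment | $(1+W)M$ | $2M$ |
| spoke | $WM$ | $2f(s)M$ |

An odd spoke saves at most $WM$ relative to an even one, and by parity at $v_i$ it touches an even segment. An even segment costs an extra $(1-W)M\ge2WM$ and touches two spokes. So the walk costs at least $1+W+2f(s)$, and the rim with detours attains this.

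A tour that visits all the $v_i$, then all the $u_i$, then all the $w_i$, always jumping to a nonadjacent block, costs at least $2+6W$. This is at least twice the optimum for $X_j$. The diameter is $O(M)$, so swaps of consecutive nodes lead to such a tour in small steps, and padding applies. By (8), the padded answer has value at least $\rho(1+3W)=2(1+W)$.

The ratio is therefore at least

$$\frac{2(1+W)}{1+W+\rho W^2}\ \ge\ 2-\frac{2\rho W^2}{1+W}=2-\frac{(2-\rho)^2}{3\rho-2}.\qquad∎$$

Lemmas 10–12 together give the following theorem.

**Theorem 13.** *With adversarial black-box answers and Euler tours, the infimum of the ratios of live-set algorithms for PCTSP is*

$$1+\frac1{2\rho e^{1/\rho-1/2}-\rho-1}.$$

*For $\rho\in[4/3,2)$, every selection algorithm has ratio at least $2-(2-\rho)^2/(3\rho-2)$.*

## 4 Arbitrary Choices of Terminals

One might hope that some rule other than moat growing avoids the loss altogether. The next theorem rules this out.

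**Theorem 14.** *PCST is APX-hard on a class of metrics in which Steiner tree is solvable in polynomial time for every terminal set. PCTSP is APX-hard on a class of metrics in which TSP is solvable in polynomial time on every subset.*

*Hence there is an $\epsilon_0>0$ such that, unless P = NP, neither problem has a polynomial-time $(1+\epsilon_0)$-approximation, even with an exact black box for subsets of the input.*

*Proof.* The last statement follows from the first two, since on these classes we can simulate the black box.

**Trees.** Let $\Gamma$ be a cubic graph with $n$ vertices and $m$ edges. Our nodes are $r$, the vertices of $\Gamma$, and the edges of $\Gamma$. Each vertex is at distance 3 from $r$ and from its incident edges. All other distances are 4.

A node other than $r$ has at most four neighbors at distance 3. If it has degree $q$ in a tree, its edges therefore cost at least $4(q-1)$. So we can delete it and join its neighbors by a path at no extra cost. An optimal Steiner tree for $X$ is thus a minimum spanning tree of $X$ or of $X\cup\{r\}$.

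Give the vertices of $\Gamma$ penalty 2 and its edges penalty $\infty$. The best solution that spans exactly the vertices in $U$ has value

$$2n+3m+|U|+\#\{\text{edges not covered by }U\}.$$

So $OPT$ is $2n+3m$ plus the size of a minimum vertex cover, which is at least $n/2$. Vertex cover is APX-hard in cubic graphs [3].

**Tours.** Let $\Gamma$ have bounded degree, $n$ vertices and $m$ edges. Let $\nu$ be the least number of disjoint paths that cover its vertices. Approximating $n+\nu$ is APX-hard, since up to an additive 1 this is TSP with distances one and two on a bounded-degree graph [13].

For each vertex $v$, create a *group* consisting of a point $v$ and a point $(v,e)$ for each incident edge $e$. For $e=uv$, the *twins* $(u,e)$ and $(v,e)$ are at distance 2. Points in the same group are at distance 3, and all other distances are 4.

Fix a subset $X$ with $|X|\ge3$, and let $F$ be the set of edges of $\Gamma$ with both twins in $X$. We may assume that a tour on $X$ visits twins consecutively. Otherwise, a 2-exchange replaces the edges to their successors, which cost at least $3+3$, by edges costing at most $2+4$. It separates no other twins.

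Such a tour costs $3|X|-|F|+J$, where $J$ is its number of edges of cost 4. Consider the graph with edge set $F$ on the groups met by $X$. We can have $J=0$ exactly when this graph is connected and Eulerian. Otherwise, the least $J$ is the least number of trails, possibly trivial, that partition $F$ and visit all these groups. By Euler's theorem, a component with $2q$ odd vertices needs exactly $\max(1,q)$ trails. So an optimal tour on $X$ can be found in polynomial time.

Give the points $v$ penalty $\infty$, with one of them as the root, and give the points $(v,e)$ penalty $9/4$. A tour as above that visits $a$ points $(v,e)$ without their twins has value

$$3n+\tfrac92m+\tfrac12|F|+\tfrac34a+J.$$

A cover by $\nu$ paths gives $a=0$ and $\frac12|F|+J\le\frac12(n+\nu)$.

Conversely, a tour yields $J'=\max(J,1)$ trails, which make $|F|+J'$ visits to vertices of $\Gamma$. Deleting the $|F|+J'-n$ repeated visits leaves a cover by at most $|F|+2J'-n$ disjoint paths. Hence $\frac12|F|+J\ge\frac12(n+\nu)-1$.

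Thus $OPT$ is within 1 of $3n+\frac92m+\frac12(n+\nu)$, and near-optimal tours yield path covers that nearly minimize $n+\nu$. Since $m=O(n)$, the theorem follows. ∎

Theorem 14 says nothing about reductions that change the metric. Whether one of those can be lossless remains open, as does the exact constant in Theorem 4 for $t=1$.
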